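# What second moments retain in online compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many online decoders replace their measurements by weighted sums of the measurement vectors and of their outer products. We determine the smallest error that any decoder can attain from adaptively binned sums of this kind, for Gaussian measurement vectors, a general i.i.d. prior and any log-concave quantizer. The sums are exactly as informative as linear measurements with explicit random noise levels, and this remains true in the presence of first-order transitions. For sparse signals and noiseless 1-bit measurements, $R$ rounds of adaptation give an optimal error of order $\alpha^{-(2-2^{1-R})}$, where $\alpha$ is the number of measurements per unknown. With any number of rounds, the optimal error is asymptotically about $1.83$ times the offline error.

---

A device that cannot keep its measurements has to keep a summary of them. In standard compressed sensing (CS) with Gaussian noise, the Gram matrix of the measurement vectors and their correlation with the outputs lose nothing. Once the outputs are quantized, as in 1-bit CS, these statistics are no longer sufficient. Quadratic summaries are nevertheless the usual choice. They underlie Gaussian online Bayesian learning [1], approximate sufficient statistics [2] and renewable estimation [3].

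Rossi, Kabashima and Inoue [4] built an online CS algorithm from two ingredients. Each likelihood is replaced on arrival by a quadratic expansion, and the posterior is factorized over coordinates. For noiseless 1-bit CS they found an error four times the offline one, which parallels the classical gap for the perceptron [5].

In this letter we ask how much of that loss survives when the factorization is dropped. We keep all second moments, let the data decide how they are collected, and allow unlimited computation. The question is then what the summaries themselves retain.

Earlier work does not answer it. Manoel *et al.* [6] studied the optimum when only single-site marginals pass between batches. Guarantees for quadratic summaries [2,3,7] concern particular estimators, and the one-pass analysis of [7] needs a warm start of order $N\ln N$ samples in dimension $N$. Memory lower bounds [8] concern the number of stored bits. For the generalized Lasso, nonlinear measurements are known to act like noisy linear ones [9]. We show that such an equivalence holds for the information content of the summaries, so that it limits every decoder.

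## Problem setup

The signal $x\in\mathbb R^N$ has i.i.d. components with law $\phi$ of mean zero, variance $Q_0>0$ and finite fourth moment. The measurement vectors $\Phi^t\sim\mathcal N(0,I/N)$ are independent, and $y^t\sim P(\cdot\,|u^t)$ with $u^t=\Phi^t\cdot x$.

The output alphabet $\mathcal Y$ is finite. Each $P(y|\cdot)$ is log-concave with positive integral, and not all are constant. This covers 1-bit and multi-bit quantizers, with or without Gaussian noise. A bounded log-concave function is either nondecreasing or vanishes at $+\infty$. Hence some output $y_*$ has a nondecreasing, nonconstant likelihood.

A *scheme* works in $R$ rounds. Round $r=0,\dots,R-1$ contains $\delta_rN$ measurements.

- **Probes and bins.** Before a round, the scheme chooses at most $k$ probe vectors. It also chooses a rule that sends each measurement to one of $L$ bins, according to $y^t$ and the inner products of $\Phi^t$ with the probes. These choices may depend arbitrarily on earlier summaries and on private randomness.
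- **Summaries.** Each bin retains only $\sum 1$, $\sum\Phi^t$ and $\sum\Phi^t(\Phi^t)^{\rm T}$, to infinite precision. A round may be cut into consecutive blocks, each with its own bins.

The estimate $\hat x$ is any function of the summaries and the private randomness, and $\mathsf{mse}=\mathbb E|\hat x-x|^2/N$. The numbers $R,k,L$ and the relative block lengths are arbitrary, but fixed as $N\to\infty$. Some such condition is needed, since summarizing one measurement at a time reveals it.

## Effective channel and online algorithm

Consider a probe with squared error $V\in(0,Q_0]$ per component. Let $\Delta\sim\mathcal N(0,Q_0-V)$, $u=\Delta+\sqrt V z$ with $z$ standard Gaussian, and $y\sim P(\cdot|u)$. Define
$$
\omega=\frac1{\mathrm{Var}(u|y,\Delta)}-\frac1V,\qquad
\Psi(V,c)=\tfrac12\mathbb E\ln(1+\omega c),\qquad
G(V,c)=\mathbb E\frac{\omega}{1+\omega c}. \tag{1}
$$
Log-concavity gives $\omega\ge0$, and the output $y_*$ ensures $\mathbb P(\omega>0)>0$.

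The $\Delta$-derivative of $\mathrm{Var}(u|y,\Delta)$ is the third cumulant divided by $V$. For log-concave laws that cumulant is $O(\mathrm{Var}^{3/2})$. Thus $\mathrm{Var}^{-1/2}$ is Lipschitz in $\Delta$, and $\omega\le C(1+\Delta^2)$ locally uniformly in $V$. In particular $\Psi$ and $G=2\partial_c\Psi$ are finite and continuous down to $c=0$.

These quantities come from a regression. For $c\le V$, write $p=\Delta+\sqrt{V-c}\,\zeta$ and $u=p+\sqrt c\,\xi$, with $\zeta,\xi$ independent standard Gaussians. Given $(y,\Delta)$, the covariance of $(\zeta,\xi)$ has inverse $I+\omega vv^{\rm T}$, where $v=(\sqrt{V-c},\sqrt c)$. Among predictors of $\xi$ that are affine in $p$, with coefficients depending on $(y,\Delta)$, the best is therefore $\sqrt c\,g$, where
$$
g=\frac{(1+\omega V)(\mathbb E[u|y,\Delta]-\Delta)/V-\omega(p-\Delta)}{1+\omega c}. \tag{2}
$$
It satisfies
$$
\mathbb E[(\xi-\sqrt c\,g)^2|y,\Delta]=\frac1{1+\omega c},\qquad \mathbb Eg^2=G(V,c). \tag{3}
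$$

By (1), $G$ decreases and $cG$ increases with $c$. Moreover, $G$ is nonincreasing in $V$ on $V\ge c$. Indeed, a coarser $\Delta$ can be simulated from a finer one with independent noise, and averaging the coefficients of a predictor over that noise cannot increase its error.

Let $i(q)$ be the mutual information of the scalar channel $\sqrt q\,x+z$ with $x\sim\phi$. Let $\mathcal E(q)=2i'(q)$ be its minimum mean square error, and put $i^*(c)=\sup_{q\ge0}[i(q)-qc/2]$. Starting from $V_0=Q_0$, set
$$
V_r=\mathop{\rm argmin}_{0\le c\le Q_0}U_r(c),\qquad U_r(c)=i^*(c)+\sum_{j<r}\delta_j\Psi(V_j,c). \tag{4}
$$
Call the schedule $(\delta_j)$ *regular* if each minimizer is unique. At each step this excludes only countably many $\delta_{r-1}$, because $\min U_r$ is concave in $\delta_{r-1}$ and $\Psi$ is strictly increasing in $c$.

The $V_r$ are nonincreasing. The slope of $i^*$ runs from $-\infty$ to $0$, so they are positive and solve
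$$
V_r=\mathcal E\Big(\sum_{j<r}\delta_jG(V_j,V_r)\Big). \tag{5}
$$

**Theorem 1.** *For a regular schedule, every scheme has $\liminf\mathsf{mse}\ge V_R$. For every $\gamma>0$, some scheme with one probe per round has $\limsup\mathsf{mse}\le V_R+\gamma$.*

The function $U_r$ is the replica potential of *offline linear* CS in which each measurement has a known random noise variance $1/\omega$. The law of $\omega$ is set by the error at the start of the round in which the measurement arrived.

We prove Theorem 1 in the next section. Its decoder computes posterior means and need not be efficient. Message passing reaches the largest solution of (5).

**Theorem 2.** *Suppose the scalar posterior mean is Lipschitz for each $q>0$, as for Bernoulli–Gaussian or bounded priors. Define $\bar V_r$ recursively as the largest solution of (5). For every $\gamma>0$, a scheme using $O(N^2)$ operations per measurement has $\limsup\mathsf{mse}\le\bar V_R+\gamma$.*

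*Proof.* Let $\Phi$ be the matrix of all measurement vectors. From $m^0=0$, $g^{-1}=0$ and $c_0=Q_0$, iterate
$$
p^\ell=\Phi m^\ell-c_\ell g^{\ell-1},\qquad h^{\ell+1}=\Phi^{\rm T}g^\ell-\sum_{i\le\ell}s_{\ell i}m^i .
$$
Rounds are activated in turn, each after finitely many iterations, and $g^\ell=0$ on inactive rows. On activation of round $j$, record $\Delta=p^\ell$ on its rows and $V_j=c_\ell$. From then on, $g^\ell$ on these rows is (2) with $V=V_j$, $p=p^\ell$ and $c=c_\ell$.

Put $q_{\ell+1}=\sum_{j\text{ active}}\delta_jG(V_j,c_\ell)$ and $c_{\ell+1}=\mathcal E(q_{\ell+1})$. Let $m^{\ell+1}$ be the componentwise posterior mean for the observation $h^{\ell+1}=q_{\ell+1}x+\sqrt{q_{\ell+1}}\,z$. The Onsager coefficients are $s_{\ell i}=\sum_j\delta_j\mathbb E\,\partial g^\ell/\partial p^i$.

We use state evolution for message passing with memory [10]. It says that the empirical laws converge, with second moments, to the following limit:

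- $(u,p^0,p^1,\dots)$ is Gaussian with the covariance of $(x,m^0,m^1,\dots)$.
- $h^{\ell+1}=\mu_\ell x+Z_\ell$, where $\mu_\ell=\sum_j\delta_j\mathbb E\,\partial_ug^\ell$ and $Z$ is an independent Gaussian vector with $\mathbb EZ_iZ_\ell=\sum_j\delta_j\mathbb Eg^ig^\ell$.

The theorem is stated for Lipschitz functions. Ours have linear growth and are continuous almost everywhere. They are covered by $L^2$ approximation, since $\|\Phi\|$ is bounded with high probability and the mean derivatives can be defined by Gaussian integration by parts.

Suppose inductively that $(m^i)_{i\le\ell}$ is a martingale of posterior means. Then $(p^0,\dots,p^\ell,u)$ has independent increments. Take $i\le\ell$ and an active round. The conditional mean of $g^i$ given $(y,u,\Delta,p^\ell)$ is affine in $p^\ell$, with coefficients depending on $(y,\Delta)$. The projection property of $g$ gives
$$
\mathbb Eg^ig^\ell=\frac{\mathbb E[g^i(u-p^\ell)]}{c_\ell}=\frac{\mathbb E[g^i(u-p^i)]}{c_i}=G(V_j,c_i).
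$$
Hence $\mu_\ell=q_{\ell+1}$ and $\mathbb EZ_iZ_\ell=q_{i+1}$. This makes $h^{\ell+1}$ sufficient for the earlier $h$'s and continues the induction. So $m^\ell$ has limiting error $c_\ell$.

Between activations, $c_\ell$ decreases towards a solution of (5) for the levels used so far. It stays above $\bar V_r$ by the monotonicity of $G$. The largest solution is upper semicontinuous in the earlier levels, so enough iterations bring the final error within $\gamma$ of $\bar V_R$.

Finally, round $\Delta$ to a fine finite grid in the coefficients of (2). By continuity and the bound on $\|\Phi\|$, this changes the iterates by arbitrarily little in mean square. A fresh row has $\Delta=\Phi^t\cdot m^\ell$, so its bin needs one probe. Within each bin, $g^\ell_t$ is by induction a known affine function of $\Phi^t$. Hence $\Phi^{\rm T}g^\ell$ can be computed from the summaries. Projecting the output onto the ball of radius $\sqrt{2Q_0N}$ turns convergence in probability into the bound on $\mathsf{mse}$. ∎

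## Macroscopic analysis

The plan is to compute the information in one short block, and then replace the blocks, last to first, by linear measurements. Block replacement is in the spirit of the Lindeberg method, and the information increments follow Reeves and Pfister [11]. We decorrelate the posterior with a weak Gaussian observation, as in [12]. The new step is the evaluation of the information in the summaries.

Call $Y_\lambda=\sqrt\lambda\,x+Z$, with fresh standard Gaussian $Z$, a *side channel* of strength $\lambda$. The *rate* of a finite-alphabet channel is $\psi(c)=I(u;y|\Delta)$, where $\Delta\sim\mathcal N(0,Q_0-c)$ and $u=\Delta+\sqrt c\,z$. We extend it as a constant for $c>Q_0$.

Let $W$ be the span of the probes of a round. The round is *$\gamma$-sharp at level $V$* if it has a probe $m^\circ$ with two properties:

- Its bins determine $y$ and the cell of $\Phi\cdot m^\circ$ in a grid of mesh $\gamma$ on $[-1/\gamma,1/\gamma]$, the outside being one more cell.
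- For large $N$, with probability at least $1-\gamma$, both $|x-m^\circ|^2/N$ and $\mathrm{dist}(x,W)^2/N$ lie within $\gamma$ of $V$.

Let $\mathcal F_0$ be any data about $x$. Draw $\lambda$ uniformly from $[0,\varepsilon]$ and put $\mathcal F=(\mathcal F_0,\lambda,Y_\lambda)$. Let $m$ and $\Sigma$ be the posterior mean and covariance given $\mathcal F$, and let $c=\mathrm{tr}\,\Sigma/N$.

**Lemma.** *Let $n=\delta N$. The information $I(x;\mathcal B|\mathcal F)/n$ in a fresh block $\mathcal B$ equals*

*(a) $\mathbb E\psi(c)+o(1)$ for $n$ complete measurements through a finite-alphabet channel of rate $\psi$;*

*(b) $\mathbb Ec/2+o(1)$ for a side channel of strength $\delta$;*

*(c) $\mathbb E\Psi(V,c)+o(1)+o_\gamma(1)$ for the summaries of $n$ measurements in a round that is $\gamma$-sharp at level $V$, with probes and bins determined by $\mathcal F_0$.*

*Here $o(1)$ vanishes as $N\to\infty$ and then $\delta\to0$, for fixed $\varepsilon,k,L$ and channel. It is uniform in $\mathcal F_0$ and in the choice of probes and bins. The term $o_\gamma(1)$ vanishes as $\gamma\to0$, uniformly also in $\varepsilon,k,L$.*

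*Proof. Step 1: the predictive law.* The I–MMSE relation gives (b). The identity $\frac d{d\lambda}\mathbb E\,\mathrm{tr}\Sigma=-\mathbb E\|\Sigma\|_F^2$ [12] gives $\mathbb E\|\Sigma\|_F^2\le NQ_0/\varepsilon$. Also $|x|^2/N\to Q_0$. Hence, for any $\mathcal F$-measurable subspace $W'\ni m$ of bounded dimension,
$$
\frac{|P_{W'}x-m|^2}N\to0,\qquad \frac{\mathrm{dist}(x,W')^2}N-c\to0,\qquad \frac{|m|^2}N+c\to Q_0 \tag{6}
$$
in probability.

Add the first $t$ complete measurements of the block to $\mathcal F$. Let $m_t$ be the new posterior mean and $P_t(y|\Phi)$ the predictive law. The same Frobenius bound holds for the new covariance. These measurements carry at most $n\ln|\mathcal Y|$ nats, so I–MMSE gives
$$
\mathbb E|m_t-m|^2\le 2n\ln|\mathcal Y|/\varepsilon .
$$
Two independent samples from the new posterior therefore have normalized overlap $|m|^2/N+o(1)$, both with each other and with $m$.

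Put $Z(y|\Phi)=\mathbb E_zP(y|\Phi\cdot m+\sqrt c\,z)$. Expanding $\mathbb E(P_t-Z)^2$ gives three averages of $P(y|u_1)P(y|u_2)$, over Gaussian pairs whose covariances agree up to $o(1)$. Such averages are uniformly continuous in the covariance when the variances are near $Q_0$, as one sees by approximating $P$ in $L^2$ by continuous functions. Thus $\mathbb E|P_t-Z|=o(1)$. The chain rule and the continuity of entropy now give (a).

*Step 2: a reference law.* Under $\mathbb Q$, let the $\Phi^t$ be Gaussian and draw the outputs independently from $Z_\eta=(1-\eta)Z+\eta/|\mathcal Y|$, where $\eta\le1/2$. Every law $\pi$ on $\mathcal Y$ satisfies
$$
\mathrm{KL}(\pi\|Z_\eta)\le2\eta+|\mathcal Y|\,\|\pi-Z\|_1/\eta. \tag{7}
$$
By Step 1, the law of the complete block given $\mathcal F$ has mean divergence at most $n(2\eta+o(1))$ from $\mathbb Q$. Write $S$ for the summaries and $\mathbb P_x$ for the law given $(x,\mathcal F)$. Data processing gives
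$$
I(x;S|\mathcal F)=\mathbb E\,\mathrm{KL}(\mathbb P^S_x\|\mathbb Q^S)-n\,(O(\eta)+o(1)). \tag{8}
$$

*Step 3: the divergence of the summaries.* Fix $x$ and $\mathcal F$, and put $W'=W+\mathrm{span}(m)$. Let $w_t$ be the orthonormal coordinates of $\sqrt N\Phi^t$ in $W'$. Let $\xi_t$ be its coordinate along $x-P_{W'}x$, or along any direction orthogonal to $W'$ if that vector vanishes. Before conditioning on outputs, these are independent standard Gaussians.

Under $\mathbb P_x$, let $p_b$ be the probability of bin $b$, and omit bins with $p_b=0$. Let $\sigma_b^2$ be the least mean square error, within that bin, of an affine predictor of $\xi$ from $w$. Conditioning on the bin multiplies densities by at most $1/p_b$, so $\pi p_b^2/6\le\sigma_b^2\le1/p_b$. Put
$$
\Gamma=-\tfrac12\sum_bp_b\ln\sigma_b^2 .
$$
We claim that, uniformly in $x$ and in the bin rule,
$$
n\Gamma-o(n)\le\mathrm{KL}(\mathbb P_x^S\|\mathbb Q^S)\le n\Gamma+n\,\mathbb E_w\mathrm{KL}\big(\mathbb P_x(y|w)\|Z_\eta\big)+o(n). \tag{9}
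$$
By (6) and (7), the extra divergence on the right averages to $O(\eta)+o(1)$.

Let bin $b$ contain $n_b$ rows. Regress their $\xi_t$ on $v_t=(1,w_t)\in\mathbb R^d$. Let $A_b$ and $\mathrm{RSS}_b$ be the explained and residual sums of squares, and let $\nu_b=(n_b-d)_+$. All are functions of $S$ and $x$.

For the lower bound in (9), use the test function
$$
\Lambda=\tfrac12\sum_b\big[(1-1/n)A_b+(1-\sigma_b^{-2})\mathrm{RSS}_b-\nu_b\ln\sigma_b^2\big].
$$
Under $\mathbb Q$, given $(w,y)$, the sums of squares are independent $\chi^2$ variables. Hence $\mathbb E_{\mathbb Q}e^\Lambda\le n^{Ld/2}$. Under $\mathbb P_x$ we have $\sum_b\mathbb E(A_b+\mathrm{RSS}_b)=n$ and $\mathbb E\,\mathrm{RSS}_b\le np_b\sigma_b^2$. Hence $\mathbb E\Lambda\ge n\Gamma-O(\ln n)$, and the Donsker–Varadhan inequality gives the bound.

For the upper bound, let $T_b=(\sum_{t\in b}v_t\xi_t,\sum_{t\in b}\xi_t^2)$. Under both laws, the remaining coordinates of the $\Phi^t$ are Gaussian and independent of $(w,y,\xi)$. By their rotational invariance within each bin, the law of $S$ given $(w,y,\xi)$ depends on $\xi$ only through $(T_b)$. So $S$ arises from $(w,y,(T_b))$ by the same Markov kernel under both laws. The divergence of $(w,y)$ is the extra term in (9). It remains to bound the divergences of the $T_b$, which are independent given $(w,y)$.

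Fix $\tau>0$. In bins with $p_b<\tau$, reveal every $\xi_t$. A row costs at most $\ln(1/\mathbb P_x(y|w))$, which has bounded second moment. The total cost is $O(n\sqrt{L\tau})$, and these bins contribute $O(L\sqrt\tau)$ to $\Gamma$. In any other bin, do the same on the exponentially unlikely event $n_b<np_b/2$.

Otherwise, given the bin labels, the pairs $(w_t,\xi_t)$ in the bin are i.i.d. with density at most $1/\tau$ relative to the Gaussian. Condition on all $\xi_t$ except the first $d+1$. The map from those $d+1$ values to $T_b$ is at most two-to-one, with Jacobian $2|D|$, where $D=\det(v_t,\xi_t)_{t\le d+1}$.

The density bound shows that $\ln|D|$ has bounded second moment. The conditional entropy of $\xi_t$ is at least $\ln(\sqrt{2\pi}\,\mathbb P_x(y_t|w_t))$. Hence the differential entropy satisfies $h(T_b|w,y)\ge-C$, with $C$ depending only on $\tau,d,|\mathcal Y|$. Also
$$
\mathrm{RSS}_b\ge D^2\Big/\det\sum_{t\le d+1}v_tv_t^{\rm T},
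$$
so $\ln\mathrm{RSS}_b$ has $L^2$ norm $O(\ln n)$.

Under $\mathbb Q$, the density of $T_b$ is a $d$-dimensional Gaussian density times the $\chi^2_{\nu_b}$ density at $\mathrm{RSS}_b$. Stirling's formula therefore bounds the divergence of $T_b$ by
$$
\tfrac12\mathbb E\Big[\sum_{t\in b}\xi_t^2-n_b-n_b\ln(\mathrm{RSS}_b/n_b)\Big]+O(\ln n).
$$
The first two terms sum to zero in mean over all bins, hence to at most $nL\tau$ over the large ones.

Within a large bin, $(1,w,\xi)$ has bounded fourth moments and a uniformly nonsingular second-moment matrix. Chebyshev's inequality gives $\mathrm{RSS}_b/n_b=\sigma_b^2(1+O(n^{-1/4}))$ outside an event of probability $O(n^{-1/2})$. That event contributes $o(n)$, by the $L^2$ bound. Letting $\tau\to0$ proves (9).

*Step 4: the value of $\Gamma$.* We have
$$
2\Gamma=\sup\mathbb E\big[\ln a+1-a(\xi-\hat\xi)^2\big], \tag{10}
$$
where, on each bin, $a>0$ is constant and $\hat\xi$ is affine in $w$. Thus $\Gamma\ge0$. The Gaussian bound on entropy gives $\Gamma\le I(\xi;y|w)\le\ln|\mathcal Y|$. So the event on which sharpness fails contributes $O(\gamma)$.

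Outside that event, put
$$
V'=\mathrm{dist}(x,W)^2/N,\qquad c'=\mathrm{dist}(x,W')^2/N,\qquad \Delta=\Phi\cdot P_Wx .
$$
Let $\zeta$ be the coordinate along $W'\ominus W$. This is the regression problem (2)–(3) with parameters $(V',c')$. Bins depend only on $y$ and $P_W\Phi$. Allowing $a$ and the coefficients in (10) to depend freely on these variables gives $2\Gamma\le\mathbb E\ln(1+\omega c')$.

Conversely, take $a=1+\omega c'$ and the coefficients from (2), evaluated at the rounded value of $\Phi\cdot m^\circ$. This choice is admissible in (10). Sharpness gives $|P_Wx-m^\circ|^2\le2\gamma N$. The coefficients are continuous with polynomial growth, so the choice loses only $o_\gamma(1)$.

By (6), $\Gamma=\Psi(V,c)+o_\gamma(1)+o(1)$. Combining this with (8) and (9), and letting $\eta\to0$, proves (c). ∎

**Proof of Theorem 1.** We use the formula of Barbier *et al.* [13]. Let the prior be nondegenerate with finite third moment. Take $\tau N$ Gaussian measurements with outputs $y=f(u,A)$, where $A$ is independent randomness and $f$ is bounded, integer-valued and almost everywhere continuous in $u$. If this channel has rate $\psi$, then
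$$
I(x;\text{data})/N\to\min_{0\le c\le Q_0}[i^*(c)+\tau\psi(c)]. \tag{11}
$$
Several channels can be mixed by including a label in the output. Fixing the number of each type changes the information by $O(\sqrt N)$.

*Replacement.* The channel with output $(\omega,\sqrt\omega\,u+z)$, where $\omega$ is drawn independently from its law in (1), has rate $\Psi(V,\cdot)$. By Dini's theorem, finite quantizations approximate this rate uniformly on $[0,Q_0]$. Likewise, many quantized linear measurements of small precision approximate the rate $c/2$ of a side channel.

Suppose rounds $j<r$ are $\gamma$-sharp at levels $V_j$. Allow their probes to use side channels of total strength at most $\gamma$. Let $\mathcal D$ be all their summaries, together with those side channels and the private randomness. Let $\mathcal T_\tau$ be $\tau N$ fresh measurements through a fixed quantization of $u+z$, of rate $\psi$. We claim that, if the blocks are short enough,
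$$
\limsup_N\big|I(x;\mathcal D,Y_\lambda,\mathcal T_\tau)/N-J(\lambda,\tau)\big|=o_\gamma(1) \tag{12}
$$
uniformly in $\lambda,\tau\in[0,1]$, where
$$
J(\lambda,\tau)=\min_c\,[U_r(c)+\lambda c/2+\tau\psi(c)].
$$

To see this, add the random side channel of the Lemma. It changes the information per component by at most $\varepsilon Q_0/2$. Replace the summary blocks by their quantized linear counterparts in reverse chronological order. At each step, everything that depended on the current block has already been replaced. That block is therefore fresh given $x$ and all other data.

Parts (a) and (c) of the Lemma apply with the *same* random variable $c$. So each replacement changes the information by $n(o(1)+o_\gamma(1))$, plus $n$ times the quantization error in the rate.

Next drop the side channels used by the probes, at cost at most $\gamma Q_0N/2$. Replace $Y_\lambda$ piece by piece, using (a) and (b), and apply (11). The claim follows by choosing the quantizations fine, then $\varepsilon$ small, then the blocks short.

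*Induction.* An *enrichment* of a scheme adds one probe per round, refines bins and blocks, and may use side channels. The original summaries remain computable from it. We show that, for every $\gamma>0$, any scheme has an enrichment with side channels of total strength at most $\gamma$ in which rounds $0,\dots,r$ are $\gamma$-sharp at levels $V_0,\dots,V_r$.

For $r=0$, take $m^\circ=0$. The probes are independent of $x$, so $\mathrm{dist}(x,W)^2/N\to Q_0$.

For the inductive step, choose $\psi$ close to $\frac12\ln(1+c)$, then $\beta$ small, then $\gamma'$ much smaller. Make the earlier rounds $\gamma'$-sharp, and shorten their blocks so that (12) holds. Shortening blocks leaves the probes unchanged.

Choose $\lambda\in[\beta,2\beta]$ so that the posterior given $(\mathcal D,Y_\lambda)$ has $\mathbb E\|\Sigma\|_F^2\le NQ_0/\beta$, and let $c=\mathrm{tr}\,\Sigma/N$. The information is concave in $\lambda$, and a measurement of $u+z$ carries at most $\frac12\mathbb E\ln(1+c)$ nats. So (12) gives, for large $N$,
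$$
\tfrac12\mathbb Ec\le\frac{J(\lambda,0)-J(\lambda-\beta,0)+o_{\gamma'}(1)}\beta,
$$
$$
\tfrac12\mathbb E\ln(1+c)\ge\frac{J(\lambda,\beta)-J(\lambda,0)-o_{\gamma'}(1)}\beta .
$$
By regularity, all minimizers defining these values of $J$ tend to $V_r$ as $\beta\to0$. Hence, up to arbitrarily small errors,
$$
\mathbb Ec\le V_r,\qquad \mathbb E\ln(1+c)\ge\ln(1+V_r).
$$
Strict concavity of the logarithm forces $c$ to be close to $V_r$ with high probability.

Add $m^\circ=\mathbb E[x|\mathcal D,Y_\lambda]$ to the probes of round $r$, and refine its bins. By (6), both $|x-m^\circ|^2/N$ and $\mathrm{dist}(x,W)^2/N$ are close to $c$. The round is therefore $\gamma$-sharp.

*Lower bound.* Append a dummy round $R$ whose probe is $\hat x$. Then $|x-\hat x|^2/N\ge V_R-\gamma$ with probability at least $1-\gamma$, for every $\gamma>0$ and large $N$.

*Upper bound.* Enrich the scheme that has no probes. The vector $m^\circ$ of the dummy round has error at most $V_R+\gamma$ with probability at least $1-\gamma$. It remains to remove the side channels, which are not used in round $0$.

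Pass to a regular schedule with all rounds slightly shorter. Uniqueness of the minimizers makes the change in $V_R$ arbitrarily small. From the spare measurements of round $0$, sum the $n_*$ vectors whose output is $y_*$. Then
$$
X=\sqrt{N/n_*}\,\sum\Phi^t=a\,x/|x|+Z^\perp,
$$
where $Z^\perp$ is standard Gaussian on $x^\perp$ and independent of $a$ given $x$. Since $\mathbb E[u|y_*]>0$ and $|x|^2/N=Q_0+O_P(N^{-1/2})$, the central limit theorem gives $a=\sqrt{2\lambda_0}\,|x|+O_P(1)$ for a constant $\lambda_0>0$.

Add fresh Gaussian noise $Z'$. Given $x$ and $a$, the law of $(X+Z')/\sqrt2$ has bounded density with respect to that of $Y_{\lambda_0}$ whenever the $O_P(1)$ term is bounded. Thus, for each $\eta>0$, there is a constant $C_\eta$ such that every event $\mathcal A$ satisfies
$$
\mathbb P_{\rm simulated}(\mathcal A)\le\eta+C_\eta\,\mathbb P_{\rm ideal}(\mathcal A)
$$
for large $N$. Independent side channels of total strength $\gamma\le\lambda_0$ can all be generated from $Y_{\lambda_0}$. Let $\gamma\to0$ and then $\eta\to0$, and project the estimate onto the ball of radius $\sqrt{2Q_0N}$. ∎

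## Examples

Take $y=\mathrm{sign}(u)$. With one round, $\omega=2/((\pi-2)Q_0)$ is constant. For every prior in our class, the optimum is then given by the linear-CS formula at signal-to-noise ratio $2/(\pi-2)$. This is the effective noise level known for the generalized Lasso [9]. Theorem 1 shows that no processing of the summaries can reduce it.

Now let $\phi=(1-\rho)\delta_0+\rho\,\mathcal N(0,\sigma^2)$, so that $Q_0=\rho\sigma^2$. Let $\mathsf{mse}_R(\alpha)$ be the optimal limiting error with $R$ rounds and at most $\alpha N$ measurements, and let $\mathsf{mse}_\infty=\inf_R\mathsf{mse}_R$. With $F$ the standard Gaussian distribution function and $\kappa=-(\ln F)''$, define
$$
K=\int\frac{dz}{\sqrt{2\pi}}\,F\kappa\approx0.3603,\qquad
K_2=\int\frac{dz}{\sqrt{2\pi}}\,F\ln\frac1{1-\kappa}\approx0.5330 .
$$
The decimals are from numerical quadrature.

**Theorem 3.** *As $\alpha\to\infty$,*
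$$
\mathsf{mse}_R(\alpha)\asymp\alpha^{-(2-2^{1-R})}\quad\text{for fixed }R,\qquad
\mathsf{mse}_\infty(\alpha)\sim Q_0\Big(\frac\rho{K_2\alpha}\Big)^2 .
$$
*The algorithm of Theorem 2 attains both. Moreover $K<K_2<2K$.*

*Proof.* We use only (5) and the monotonicity of $(V_r)$, so the argument also applies to $\bar V_r$. Nonregular schedules are handled by slightly lengthening or shortening rounds. The scalar error obeys
$$
\frac{\rho}{\sigma^{-2}+q}\le\mathcal E(q)\le\frac{Q_0}{1+Q_0q},\qquad q\,\mathcal E(q)\to\rho .
$$
The bounds come from revealing the support and from linear estimation. The limit is the MMSE dimension [14].

Put $z=y\Delta/\sqrt V$. Then $\mathrm{Var}(u|y,\Delta)=V(1-\kappa(z))$, and $z$ has density $2F(z)$ times that of $\mathcal N(0,(Q_0-V)/V)$. Hence $G(V,c)\asymp V^{-1/2}$ uniformly in $c\le V\le Q_0$. As $V\to0$, uniformly in $c\le V$,
$$
cG(V,c)=(2+o(1))\sqrt{V/Q_0}\;H(c/V),\qquad
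H(\theta)=\int\frac{dz}{\sqrt{2\pi}}\frac{F\kappa\theta}{1-\kappa+\kappa\theta}. \tag{13}
$$

*Fixed $R$.* Equation (5) gives $V_r^{-1}\asymp1+\sum_{j<r}\delta_jV_j^{-1/2}$. This is $O(\alpha V_{r-1}^{-1/2})$ for every schedule, and it has that order for equal rounds. The exponents therefore satisfy $e_0=0$ and $e_r=1+e_{r-1}/2$. This gives $e_R=2-2^{1-R}$.

*Unlimited rounds.* Put $A_*=Q_0\rho^2/K_2^2$ and $\alpha_r=\sum_{j<r}\delta_j$. For $A>0$, let $f_0(s)=\min(Q_0,A/s^2)$ when $s>0$, and $f_0(s)=Q_0$ otherwise. By (13) and dominated convergence, as $a\to\infty$,
$$
\int_0^af_0(a)\,G(f_0(s),f_0(a))\,ds\to\sqrt{A/Q_0}\int_0^1H(\theta)\frac{d\theta}\theta=\rho\sqrt{A/A_*}. \tag{14}
$$
The limit is unchanged if $f_0(s)$ is replaced by $f_0(s-1)$.

Let $A<A_*$ and $f(s)=f_0(s+s_0)$. Suppose $r$ is the first index with $V_r<f(\alpha_r)$. Then (5), the lower bound on $\mathcal E$ and the monotonicity of $G$ imply
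$$
\rho\le f(\alpha_r)/\sigma^2+\int_0^{\alpha_r}f(\alpha_r)\,G(f(s),f(\alpha_r))\,ds .
$$
For large $s_0$ this contradicts (14), whatever the schedule. Thus $V_R\ge f(\alpha_R)$.

Let $A>A_*$, choose $\rho<\rho'<\rho\sqrt{A/A_*}$, and take all $\delta_j\le1$. Put $f(s)=f_0(s-s_0)$. Suppose $r$ is the first index with $V_r>f(\alpha_r)$. Then $a=\alpha_r-s_0>0$, and the argument $q$ of $\mathcal E$ in (5) is at least $s_0G(Q_0,Q_0)$. For large $s_0$, this gives $qV_r<\rho'$.

On the other hand, monotonicity gives
$$
qV_r\ge s_0f_0(a)\,G(Q_0,f_0(a))+\int_0^af_0(a)\,G(f_0(s-1),f_0(a))\,ds .
$$
The integral exceeds $\rho'$ for $a$ beyond some $a_0$. For $a\le a_0$, the first term exceeds $\rho'$ once $s_0$ is large. This is a contradiction, so $V_R\le f(\alpha_R)$. Letting $A\to A_*$ from both sides proves the asymptotic formula.

*The constants.* The inequality $K<K_2$ is pointwise. The strict Gaussian bound on entropy gives
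$$
-\tfrac12\sum_\pm F(\pm z)\ln(1-\kappa(\pm z))<-\sum_\pm F(\pm z)\ln F(\pm z).
$$
Integrating over $z$ and using $-\int F\ln F=\int F'^2/F=\int F\kappa$ yields $K_2<2K$. ∎

Solving the mean-field and offline equations of [4] at large $\alpha$ gives the same form as Theorem 3, with $K$ and $2K$ in place of $K_2$.

| Information retained | $\alpha^2\,\mathsf{mse}/(Q_0\rho^2)$ | Ratio to offline |
|---|---|---|
| Factorized posterior [4] | $1/K^2$ | $4$ |
| Second moments, best decoder | $1/K_2^2$ | $\approx1.83$ |
| All measurements | $1/(2K)^2$ | $1$ |

The two prefactors printed in [4] are twice those above, which does not affect their ratio. At $\rho=1$, our normalization reproduces the classical generalization errors $0.88/\alpha$ and $0.44/\alpha$ [5].

## Summary and discussion

We determined the optimal error of recovery from adaptively binned second moments. For log-concave quantizers, such summaries carry the same information per component as linear measurements with noise precision (1). Message passing attains the optimum whenever the minimizers in (4) are the largest solutions of (5).

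For noiseless 1-bit CS, keeping all correlations lowers the factor $4$ to about $1.83$, and no decoder can remove the rest. Third moments would remove it. A bin with at most $N$ rows has linearly independent vectors, and these can be recovered from $\sum(\Phi^t)^{\otimes3}$ by uniqueness of tensor decomposition [15].

The limit comes from the form of the summaries rather than their size, since it holds for any fixed number of bins at infinite precision. Our proof requires Gaussian measurement vectors and a number of rounds independent of $N$. It does not cover filters that adapt real-valued weights after every measurement. It also leaves open whether an efficient scheme can reach $V_R$ when $V_R<\bar V_R$.
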